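# The Anisotropic Norm as a Stability Margin under Random Lossless Block Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\mathcal H_\infty$ norm is both a worst-case gain and the reciprocal of a stability margin. This paper gives the anisotropic norm the second of these meanings. A stable linear discrete time invariant system $F$ with $m$ inputs and at most $m$ outputs is closed by a feedback of gain $1/\gamma$, which applies one uniformly distributed isometry to consecutive blocks of $N$ output samples. For $\|F\|_2/\sqrt m<\gamma<\|F\|_\infty$ and $N\to\infty$, the probability of instability is asymptotic to an explicit constant times $N^{-1/2}e^{-aN}$, where $a$ is the mean anisotropy level at which the anisotropic norm of $F$ equals $\gamma$. Conditionally on instability, the loop has, with probability tending to one, a single unstable mode, and its sample covariances converge to those of the worst-case disturbance. A companion formula, valid for any numbers of inputs and outputs, gives the relative volume of the destabilizing matrices in the spectral norm ball.

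## 1. Introduction

The $a$-anisotropic norm, introduced by I.G. Vladimirov and his coauthors [1, 2], is the largest power gain of a linear discrete time invariant (LDTI) system over stationary Gaussian inputs of mean anisotropy at most $a$. As $a$ grows, it moves from the scaled $\mathcal H_2$ norm to the $\mathcal H_\infty$ norm. A bounded real lemma for it was obtained in Riccati form in [3]. Tchaikovsky, Kurdyukov and Timin [4] gave a convex version, the Strict Anisotropic Norm Bounded Real Lemma (SANBRL), and applied it to controller design in [5].

The $\mathcal H_\infty$ Bounded Real Lemma also certifies stability under every feedback of sufficiently small gain. It is natural to ask what stability property the SANBRL certifies. It cannot be stability under all feedbacks of gain $1/\gamma$, since the SANBRL can hold with $\gamma<\|F\|_\infty$.

We answer this question for lossless feedbacks acting on blocks of $N$ samples, assuming that $F$ has no more outputs than inputs. For $a>0$ and $\gamma\ne\|F\|_\infty$, the $a$-anisotropic norm is at most $\gamma$ if and only if, for all large $N$, the fraction of such feedbacks of gain $1/\gamma$ that destabilize $F$ is at most $e^{-aN}$. The mean anisotropy level is thus a reliability exponent. We also find the sharp asymptotics of this fraction and describe how the loop fails.

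The closest earlier work in anisotropy-based theory is [6], where the small-gain conditions are relaxed by bounding the *uncertainty* in the anisotropic norm. In probabilistic robustness analysis [7], the fraction of destabilizing perturbations is usually estimated by sampling. In random matrix theory, the single ring theorem [8, 9] locates the typical spectral radius of a Haar matrix of order $d$ times a fixed matrix. For the unitary group, [10] bounds the probability of a fixed excess by $e^{-cd^{1/6}}$. Exact exponential rates are known for Ginibre matrices [11], where a real outlier dominates in the real case, and for classes of matrices with independent entries [12]. They are conjectured for complex invariant ensembles in [13]. These random matrix results do not cover a loop with an internal state, and we know of no earlier identification of an instability exponent with the anisotropy level.

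Several of our tools have precedents. Lemma 2 is related to the signed counts of invariant subspaces in [14, 15]. Lemma 3 is a Bahadur–Rao estimate [16]; see [17] for Gaussian quadratic forms. The first part of Lemma 4 is an orthogonal analogue of a moment formula in [18]. Gaussian smoothing of the eigenvector equation, used in Lemma 5, appears in [12] for independent entries. The main work here is to show that two unstable eigenvalues are exponentially less likely than one, although the state of the system is never randomized.

Section 2 recalls the background. Section 3.1 proves the main result, Section 3.2 describes the unstable mode, Section 3.3 treats the norm ball, and Section 3.4 deals with the $\mathcal H_2$ and $\mathcal H_\infty$ limits. Section 4 contains an example, and Section 5 concludes.

### 1.1. Notation

The spectral norm is $\|\cdot\|$, the Euclidean or Frobenius norm is $|\cdot|$, and $\rho(\cdot)$ is the spectral radius. A *Haar matrix* is a uniformly distributed element of $O(d)$. Transfer functions are analytic in the closed unit disc, $\widehat F(\omega):=F(e^{i\omega})$, and $\langle f\rangle:=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega$. For a square matrix $Y$ with singular values $\sigma_i$ and for $\kappa>0$, put
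$$
{\det}_\kappa Y:=\prod_i(\sigma_i+\kappa)=\max_{\|\Gamma\|\le\kappa}|\det(Y+\Gamma)|, \tag{1}
$$
where $\Gamma$ is complex. The letter $c$ denotes positive constants, which may change between occurrences. They do not depend on $N$ or on the small parameters $\varepsilon,\delta,\kappa,r$.

## 2. Basic concepts of anisotropy-based analysis

Let $F(z)=D+zC(I-zA)^{-1}B$ be the transfer function of the real system
$$
x_{k+1}=Ax_k+Bw_k,\qquad y_k=Cx_k+Dw_k,\qquad \rho(A)<1, \tag{2}
$$
with $n$ states, $m$ inputs and $p$ outputs. A stationary Gaussian input with spectral density $S$, normalized by $\langle\operatorname{tr}S\rangle=m$, has *mean anisotropy* $\overline{\mathbf A}(S)=-\frac12\langle\ln\det S\rangle$. The *$a$-anisotropic norm* is defined by
$$
|\!|\!|F|\!|\!|_a^2:=\sup\Big\{\tfrac1m\langle\operatorname{tr}(\widehat F^*\widehat FS)\rangle:\ \langle\operatorname{tr}S\rangle=m,\ \overline{\mathbf A}(S)\le a\Big\}.
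$$
If $\|F\|_2/\sqrt m=\|F\|_\infty$, the norm equals this common value for all $a$. Otherwise the following holds.

**Lemma 1** [1, 2]. *Let $\|F\|_2/\sqrt m<\|F\|_\infty$. Then $a\mapsto|\!|\!|F|\!|\!|_a$ is an increasing bijection of $(0,\infty)$ onto $(\|F\|_2/\sqrt m,\|F\|_\infty)$. The supremum is attained at a density proportional to $(I-q\widehat F^*\widehat F)^{-1}$, where $q\in(0,\|F\|_\infty^{-2})$ is the unique value for which the mean anisotropy equals $a$.*

With $\gamma=|\!|\!|F|\!|\!|_a$, the normalized *worst-case density* is therefore
$$
S=(1-q\gamma^2)(I-q\widehat F^*\widehat F)^{-1}. \tag{3}
$$
From now on $S$ denotes this density, and $\nu:=\langle\operatorname{tr}((S-I)^2)\rangle^{1/2}>0$.

The SANBRL [4, Theorem 2] states that $|\!|\!|F|\!|\!|_a<\gamma$ whenever some $\eta>\gamma^2$ and $\Phi\succ0$ satisfy
$$
\begin{gathered}
\eta-e^{-2a/m}\det(\eta I-B^{\mathrm T}\Phi B-D^{\mathrm T}D)^{1/m}<\gamma^2,\\
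\begin{bmatrix}A^{\mathrm T}\Phi A-\Phi+C^{\mathrm T}C&A^{\mathrm T}\Phi B+C^{\mathrm T}D\\ B^{\mathrm T}\Phi A+D^{\mathrm T}C&B^{\mathrm T}\Phi B+D^{\mathrm T}D-\eta I\end{bmatrix}\prec0 .
\end{gathered} \tag{4}
$$

## 3. A small-gain theorem for the anisotropic norm

Let $w^{(j)}$ and $y^{(j)}$ collect the inputs and outputs at times $jN,\dots,jN+N-1$. For $\gamma>0$ and $\Delta\in\mathbb R^{mN\times pN}$, close the loop by
$$
w^{(j+1)}=\gamma^{-1}\Delta\,y^{(j)}. \tag{5}
$$
This feedback is strictly causal and $N$-periodic, with $\ell_2$ gain $\|\Delta\|/\gamma$. The state of (2) is not reset between blocks.

Write (2) in lifted form,
$$
x_{(j+1)N}=\mathcal Ax_{jN}+\mathcal Bw^{(j)},\qquad y^{(j)}=\mathcal Cx_{jN}+\mathcal Dw^{(j)},
$$
where $\mathcal A=A^N$. The pair $(x_{jN},w^{(j)})$ evolves by the matrix
$$
M=\begin{bmatrix}\mathcal A&\mathcal B\\ \gamma^{-1}\Delta\mathcal C&\gamma^{-1}\Delta\mathcal D\end{bmatrix}.
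$$
Its eigenvalues with $|\lambda|\ge1$, counted with algebraic multiplicity, are the *unstable multipliers*. For $p\le m$, draw $\Delta$ once from the uniform distribution on $\{\Delta^{\mathrm T}\Delta=I\}$ and put
$$
P_N(\gamma):=\mathbf P(\rho(M)\ge1).
$$

### 3.1. Main result: the probability of instability

**Theorem 1.** *Let $F$ be the system (2) with $p\le m$, and let $\|F\|_2/\sqrt m<\gamma<\|F\|_\infty$. Define $a>0$ by $|\!|\!|F|\!|\!|_a=\gamma$. Then*
$$
P_N(\gamma)=(1+o(1))\,\frac{e^{-aN}}{\nu\sqrt{\pi N}},\qquad N\to\infty. \tag{6}
$$

**Corollary 1.** *Let $p\le m$, $a>0$, $\gamma>0$ and $\gamma\neq\|F\|_\infty$. The following are equivalent:*

1. *$|\!|\!|F|\!|\!|_a\le\gamma$;*
2. *$P_N(\gamma)\le e^{-aN}$ for all large $N$;*
3. *the probability that $\lceil e^{aN}\rceil$ independent draws of $\Delta$ all give stable loops tends to one.*

*If these conditions fail, the probability in 3 tends to zero.*

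**Remark 1.** Under the assumptions of Corollary 1, any solution of the convex conditions (4) certifies statements 2 and 3. Statement 3 says that a randomized stability test with $e^{aN}$ samples asymptotically finds the margin $1/|\!|\!|F|\!|\!|_a$. The corollary is proved in Section 3.4.

We first fix the setting for the proofs. Dividing $C$ and $D$ by $\gamma$, we assume $\gamma=1$. Adding zero outputs, we assume $p=m$, so that $\Delta$ becomes a Haar matrix $U$. For use in Section 3.3, we let $U$ have order
$$
d=mN+\iota,\qquad \iota\in\{0,1\}.
$$
When $\iota=1$, the lifted system has one extra input and one extra output, with zero coefficients. Theorem 1 concerns $\iota=0$.

The norms of $\mathcal B,\mathcal C,\mathcal D$ are bounded in $N$, and $\mathcal A\to0$. Put $\mathcal F(z):=\mathcal D+z\mathcal C(I-z\mathcal A)^{-1}\mathcal B$. The Schur complement formula gives
$$
\det(I-zM)=\det(I-z\mathcal A)\det(I-zU\mathcal F(z)),\qquad |z|\le1. \tag{7}
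$$
If $|\zeta|=1$ and $\zeta^N=z$, then $\mathcal F(z)$ maps $(\zeta^{-k}v)_{0\le k<N}$ to $(\zeta^{-k}F(\zeta)v)_{0\le k<N}$. So for $|z|=1$ it is unitarily similar to the direct sum of the matrices $F(\zeta)$, $\zeta^N=z$, and $\iota$ zeros. By the maximum principle, $\|\mathcal F(z)\|\le\|F\|_\infty$ in the closed disc. Moreover, $\mathcal F$ is Lipschitz there, uniformly in $N$.

Under the assumptions of Theorem 1, put $t:=q/(1-q)$ and $K_\pm:=\mathcal F(\pm1)^{\mathrm T}\mathcal F(\pm1)-I$. By (3),
$$
S^{-1}=I-t(\widehat F^*\widehat F-I),\qquad t(\|F\|_\infty^2-1)<1. \tag{8}
$$
The sum of a smooth periodic function $f$ over $N$ equally spaced points is $N\langle f\rangle+o(1)$. Hence, for either sign, the eigenvalues $s_i$ of $(I-tK_\pm)^{-1}$ are bounded and satisfy
$$
\prod_i s_i=(1-q)^\iota e^{-2aN+o(1)},\qquad \sum_i(s_i-1)=O(1),\qquad \sum_i(s_i-1)^2=N\nu^2+O(1). \tag{9}
$$

The next two lemmas give the probability of an odd number of real multipliers beyond $1$, or beyond $-1$.

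**Lemma 2.** *Let $T\in\mathbb R^{d\times d}$, $d\ge2$, be neither zero nor orthogonal. Let $U$ be a Haar matrix and $w$ a uniform unit vector. Then $\det(I-UT)\ne0$ almost surely, and*
$$
\mathbf P(\det(I-UT)<0)=\tfrac12\,\mathbf P(|Tw|>1).
$$

*Proof.* By invariance, take $T$ diagonal and nonnegative, with $T_{11}\ne1$. The determinant is nonzero at $U=-I$ and at $U=\operatorname{diag}(1,-1,\dots,-1)$. These points lie in different components of $O(d)$, so analyticity gives the first claim.

For invertible $Y$, computing the volume of $\{x:|Yx|\le1\}$ in polar coordinates gives
$$
|\det Y|^{-1}=\mathbf E_w|Yw|^{-d}. \tag{10}
$$
Take $Y=I-UT$, with $w$ independent of $U$. Then $\mathbf E\operatorname{sign}\det Y=\mathbf E(\det Y\,|Yw|^{-d})$, and the last expectation converges absolutely.

Fix $w$ with $r:=|Tw|\notin\{0,1\}$, which excludes a null set. Put $y:=Tw/r$ and $v:=Uy$. The vector $v$ is uniform, and $Yw=w-rv$. Given $v$, the matrix $U-vy^{\mathrm T}$ is a Haar isometry from $y^\perp$ onto $v^\perp$. In orthonormal bases, its minors of positive order have mean zero, as a sign change of one row shows. Expanding the determinant in these minors gives
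$$
\mathbf E(\det Y\mid v)=\det(I-vy^{\mathrm T}T)=1-y^{\mathrm T}Tv.
$$
The component of $v$ orthogonal to $w$ averages out, and $y^{\mathrm T}Tw=r$. Therefore
$$
\mathbf E_U(\det Y\,|Yw|^{-d})=\mathbf E_v\frac{w^{\mathrm T}(w-rv)}{|w-rv|^d}.
$$
With $r$ held fixed, the integrand depends only on $w^{\mathrm T}v$, so we may fix $v$ and average over $w$. The result is the normalized flux through the unit sphere of a point charge at $rv$. By Gauss's theorem it is $1$ for $r<1$ and $0$ for $r>1$. Thus $\mathbf E\operatorname{sign}\det Y=1-\mathbf P(|Tw|>1)$. ∎

**Lemma 3.** *Under the assumptions of Theorem 1, for either sign,*
$$
\mathbf P(|\mathcal F(\pm1)w|>1)=(1+o(1))\,(1-q)^{\iota/2}\frac{e^{-aN}}{\nu\sqrt{\pi N}}.
$$

*Proof.* The probability is $\mathbf P(g^{\mathrm T}K_\pm g>0)$ for a standard Gaussian vector $g$. Tilting by $\exp(tg^{\mathrm T}K_\pm g/2)$ turns it into
$$
\Big(\prod_i s_i\Big)^{1/2}\,\mathbf E(e^{-\xi};\ \xi>0),\qquad \xi:=\tfrac12\sum_i(s_i-1)g_i^2 .
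$$
By (9), $\xi$ has bounded mean and variance $V=N\nu^2/2+O(1)$. With $\varphi$ its characteristic function, Fourier inversion gives
$$
\mathbf E(e^{-\xi};\ \xi>0)=\frac1{2\pi\sqrt V}\int_{\mathbb R}\frac{\varphi(u/\sqrt V)}{1+iu/\sqrt V}\,du .
$$
The integrand tends to $e^{-u^2/2}$ by the central limit theorem. Since $(s_i-1)^2\le c$, concavity of the logarithm bounds its modulus by
$$
\prod_i\big(1+u^2(s_i-1)^2/V\big)^{-1/4}\le(1+cu^2/V)^{-V/(2c)}\le(1+u^2/2)^{-1}
$$
once $V\ge2c$. By dominated convergence, the expectation is asymptotic to $(2\pi V)^{-1/2}$. Now apply (9). ∎

To exclude pairs of unstable multipliers, we need an estimate for the regularized determinant (1).

**Lemma 4.** *Let $T\in\mathbb C^{d\times d}$. The coefficients of the polynomial $z\mapsto\det(I-zUT)$ are orthogonal random variables, and the $k$-th has mean square at most $(|T|^2/d)^k$. If $|T|^2\le d$ and $0<\theta<1$, then*
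$$
\mathbf E\big({\det}_{\theta^3}(I-UT)\big)^2\le(d+1)(1-\theta)^{-7d}.
$$

*Proof.* Write $Y_{JL}$ for the minor of $Y$ with rows $J$ and columns $L$. The $k$-th coefficient is $(-1)^k\sum_{|J|=|L|=k}U_{JL}T_{LJ}$. Sign changes of rows and columns show that distinct minors of $U$ are orthogonal. Also $\mathbf EU_{JL}^2=1/\binom dk$, since $\sum_LU_{JL}^2=1$. The mean square is thus the $k$-th elementary symmetric mean of the eigenvalues of $T^*T$. Maclaurin's inequality gives the first bound.

Let $|T|^2\le d$, $Y=I-UT$ and $\|\Gamma\|\le\theta$. From $Y+\Gamma=(I-UT(I+\Gamma)^{-1})(I+\Gamma)$ and the first part,
$$
\mathbf E|\det(Y+\Gamma)|^2\le b:=(d+1)(1-\theta)^{-4d}.
$$
For $|J|=|L|=d-j$, let $\Pi$ be a partial permutation matrix with $j$ ones, supported on $J^c\times L^c$. The coefficient of $\zeta^j$ in $\det(Y+\zeta\Pi)$ is $\pm Y_{JL}$. Averaging over $|\zeta|=\theta$ gives $\mathbf E|Y_{JL}|^2\le b\theta^{-2j}$. Consequently,
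$$
\mathbf E\det(Y^*Y+\theta^4I)=\sum_j\theta^{4j}\sum_{|J|=|L|=d-j}\mathbf E|Y_{JL}|^2\le b\sum_j\binom dj^2\theta^{2j}\le b(1+\theta)^{2d}.
$$
The inequality $(\sigma+\theta^3)^2\le(1+\theta^2)(\sigma^2+\theta^4)$ completes the proof. ∎

Let $c_0\ge1$ bound $\|M\|$ for all $N$ and $U$, and take $N$ so large that $c_0\|\mathcal A\|\le\frac12$. Put
$$
\mathcal Z:=\{Z\in\mathbb R^{2\times2}:\rho(Z)\le1,\ \|Z\|\le c_0\}.
$$
For $Z\in\mathcal Z$ and $W\in\mathbb R^{d\times2}$, define $X$ and $H_ZW$ by
$$
X=(\mathcal AX+\mathcal BW)Z,\qquad H_ZW:=(\mathcal CX+\mathcal DW)Z. \tag{11}
$$
The first equation has a unique solution, and $|X|\le2c_0|\mathcal BW|$. The linear operators $H_Z$ are bounded and Lipschitz in $Z$, uniformly in $N$.

Let $Q$ be a uniform $d\times2$ matrix with orthonormal columns. For $\Omega\subset\mathbb R^{d\times2}$, let $\Omega^\varepsilon$ be its open $\varepsilon$-neighbourhood, and put
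$$
\mu(\Omega):=\sup_{R\in\mathbb R^{2\times2}}\mathbf P(QR\in\Omega).
$$
The next lemma bounds the probability that an unstable invariant plane has a given property by the probability that a uniformly random plane nearly has it.

**Lemma 5.** *Suppose $\|F\|_2^2\le m$, and let $0<\varepsilon<1$. For all large $N$ and every compact $\Omega\subset\{|W|\le2\}$,*
$$
\mathbf P\big(W=UH_ZW\text{ for some }W\in\Omega,\ Z\in\mathcal Z\big)\le e^{\varepsilon d}\mu(\Omega^\varepsilon).
$$

*Proof.* Fix $Z\in\mathcal Z$, and let $\mathcal T$ be the operator $W\mapsto W-UH_ZW$ on $\mathbb R^{d\times2}$.

*Step 1.* We claim that there is $\kappa\in(0,1)$ such that, for large $N$, uniformly in $Z$ and in deterministic $Y\in\mathbb R^{d\times2}$,
$$
\mathbf E({\det}_\kappa\mathcal T\mid UY)\le e^{\varepsilon d/2}. \tag{12}
$$
To realize the conditional law of $U$, take an independent Haar matrix $U'$ and multiply it on the left by at most two reflections that carry $U'Y$ to the prescribed value of $UY$. Then $\operatorname{rank}(U-U')\le2$. So $\mathcal T$ differs from $\mathcal T':=I-Z^{\mathrm T}\otimes U'\mathcal D$ by rank at most $2n+4$. Interlacing of singular values gives
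$$
{\det}_\kappa\mathcal T\le(c/\kappa)^{2n+4}\,{\det}_\kappa\mathcal T'.
$$
Triangularize $Z^{\mathrm T}$ unitarily, with eigenvalues $z_1,z_2$. A diagonal similarity of condition number $\kappa^{-1/2}$ then multiplies the off-diagonal block of $\mathcal T'$ by $\sqrt\kappa$. The second expression in (1) yields
$$
{\det}_\kappa\mathcal T'\le\prod_{i=1}^2{\det}_{c\sqrt\kappa}(I-z_iU'\mathcal D).
$$
Since $|z_i\mathcal D|^2\le N\|F\|_2^2\le d$, Lemma 4 and the Cauchy–Schwarz inequality prove (12) for small $\kappa$.

*Step 2.* Put $\beta:=2/(\kappa\varepsilon)^2$, and let $\phi(\Xi):=(\beta d/\pi)^de^{-\beta d|\Xi|^2}$, a probability density on $\mathbb R^{d\times2}$. Suppose $|\mathcal TW_0|\le r$ for some $W_0\in\Omega$, where $r\in(0,1)$. Integrating over the $\varepsilon$-ball around $W_0$ and pairing $\Xi$ with $-\Xi$, we get
$$
\int_{\Omega^\varepsilon}\phi(\mathcal TW)\,dW\ \ge\ e^{-\beta dr^2}\int_{|\Xi|<\varepsilon}\phi(\mathcal T\Xi)\,e^{-\beta d\kappa^2|\Xi|^2}d\Xi\ \ge\ \frac{e^{-\beta dr^2}}{2\,{\det}_\kappa\mathcal T}.
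$$
For the last inequality, the integrand has total mass $\det(\mathcal T^{\mathrm T}\mathcal T+\kappa^2I)^{-1/2}$. After normalization it satisfies $\mathbf E|\Xi|^2\le1/(\beta\kappa^2)=\varepsilon^2/2$, so at least half of the mass lies in the ball.

Multiply by $\det_\kappa\mathcal T$, take expectations, and use (12) with $Y=H_ZW$. This gives
$$
\mathbf P\Big(\min_{W\in\Omega}|\mathcal TW|\le r\Big)\le2e^{(\beta r^2+\varepsilon/2)d}\int_{\Omega^\varepsilon}\mathbf E\,\phi(W-UH_ZW)\,dW. \tag{13}
$$

*Step 3.* The matrices $H_ZW$ in (13) are bounded, and each can be rotated so that only its first two rows are nonzero. Up to a rotation, each is therefore within $r$ of one of $Y_1,\dots,Y_L$, where $L$ depends on $r$ but not on $N$. Hence
$$
\mathbf E\,\phi(W-UH_ZW)\le e^{c\beta rd}\sum_{l=1}^L\mathbf E\,\phi(W-UY_l),\qquad W\in\Omega^\varepsilon.
$$
Each summand is a probability density in $W$, invariant under left multiplication by $O(d)$. Such a law is a mixture of the laws of $QR$, so it gives $\Omega^\varepsilon$ mass at most $\mu(\Omega^\varepsilon)$. Thus (13) is at most $2Le^{(\varepsilon/2+c\beta r)d}\mu(\Omega^\varepsilon)$.

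Choose $r$ with $c\beta r<\varepsilon/2$. An exact solution for some $Z$ has residual at most $r$ at a point of a finite net of $\mathcal Z$, whose size does not depend on $N$. A union bound finishes the proof. ∎

We bound $\mu$ by a Chernoff estimate. Identify a quadratic form $h$ on $\mathbb R^{d\times2}$ with its symmetric matrix, and call it *admissible* if $c^{-1}I\preceq I-h\preceq cI$. For admissible $h$,
$$
\mathbf P(h(Q)\ge u)\le\det(I-h)^{-1/2}\,e^{-du/2+c\sqrt d}. \tag{14}
$$
Indeed, a standard Gaussian $d\times2$ matrix has the form $G=Q(G^{\mathrm T}G)^{1/2}$ with independent factors, and
$$
\mathbf E|(G^{\mathrm T}G)^{1/2}-\sqrt d\,I|^2\le d^{-1}\mathbf E|G^{\mathrm T}G-dI|^2=6.
$$
So, given $Q$, we have $h(G)\ge d\,h(Q)-c\sqrt d$ with probability at least $\frac12$. Now (14) follows from $\mathbf Ee^{h(G)/2}=\det(I-h)^{-1/2}$.

Two admissible forms that agree on $\{G:\mathcal BG=0\}$ differ by rank at most $4n$. By interlacing, the corresponding determinants in (14) differ by a bounded factor. In those determinants we may therefore replace $\mathcal F(z)$ or $\mathcal D=\mathcal F(0)$ by $\mathcal F(1)$, and drop multiples of $|\mathcal BG|^2$.

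**Lemma 6.** *Under the assumptions of Theorem 1, there is $a'>a$ such that, for large $N$, the probability of two or more unstable multipliers is at most $e^{-a'N}$.*

*Proof.* On this event $M$ has a real invariant plane on which both eigenvalues are unstable. Let the columns of $\binom XW$ be an orthonormal basis of the plane, and let $\Lambda$ represent $M$ in this basis. Then $\|\Lambda\|\le c_0$ and $|\det\Lambda|\ge1$. Since $\Lambda$ is $2\times2$, it follows that $Z:=\Lambda^{-1}\in\mathcal Z$. The invariance equations say that $X$ satisfies (11) and that $W=UH_ZW$.

Take small $\delta>0$ and a much smaller $\varepsilon>0$. There are two cases, according to whether the plane excites the state.

*Case 1: $|\mathcal BW|\le\delta$.* Then $|X|\le c\delta$. We also have $U(\mathcal CX+\mathcal DW)=W\Lambda$ and $|\Lambda|^2\ge2|\det\Lambda|\ge2$. Hence, for a constant $c_1$, the matrix $W$ lies in
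$$
\Omega_1:=\{|W|\le2:\ |W^{\mathrm T}W-I|\le c_1\delta,\ \ |\mathcal DW|\ge\sqrt2-c_1\delta\}.
$$
If $QR\in\Omega_1^\varepsilon$, then $\|R\|\le1+c\delta$, and so $|\mathcal DQ|^2\ge2-c\delta$.

The form $h(G)=t(|\mathcal DG|^2-|G|^2)$ is admissible by (8). Up to a bounded factor, $\det(I-h)$ equals $\det(I-tK_+)^2$. By (9) and (14), for large $N$,
$$
\mu(\Omega_1^\varepsilon)\le e^{-2aN+c\delta d}.
$$

*Case 2: $|\mathcal BW|\ge\delta$.* Let $\chi\in\mathbb C^2$ be a unit eigenvector of $Z$, with eigenvalue $z$. Then
$$
W\chi=zU\mathcal F(z)W\chi,\qquad X\chi=z(I-z\mathcal A)^{-1}\mathcal BW\chi,\qquad |X\chi|^2+|W\chi|^2=1.
$$
It follows that $|\mathcal F(z)W\chi|\ge|W\chi|\ge1/c_2$ for a constant $c_2$. Let $\Omega_2$ be the compact set of all $W$ with $|W|\le2$ and $|\mathcal BW|\ge\delta$ that satisfy these two inequalities for some unit $\chi$ and some $|z|\le1$.

Suppose $QR\in\Omega_2^\varepsilon$. Then $\|R\|\le3$ and $|\mathcal BQ|\ge\delta/6$. Replacing $\chi$ by $R\chi/|R\chi|$ gives $|\mathcal F(z)Q\chi|^2\ge1-c\varepsilon$. After increasing $c$, we may take $(z,\chi)$ from an $\varepsilon$-net that does not depend on $N$.

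Fix $s>0$ with $t(\|F\|_\infty^2-1)+s\sup_N\|\mathcal B\|^2<1$. For each point of the net, the form
$$
h(G):=t\big(|\mathcal F(z)G\chi|^2-|G\chi|^2\big)+s|\mathcal BG|^2
$$
is admissible, and for one of these points $h(Q)\ge s\delta^2/36-c\varepsilon$.

In the determinant we may replace $h$ by $t\operatorname{tr}(G^{\mathrm T}K_+G\operatorname{Re}\chi\chi^*)$. The eigenvalues of $\operatorname{Re}\chi\chi^*$ are $\alpha$ and $1-\alpha$ for some $\alpha\in[0,1]$. Since $(1-\alpha u)(1-(1-\alpha)u)\ge1-u$, the resulting determinant satisfies
$$
\det(I-\alpha tK_+)\det(I-(1-\alpha)tK_+)\ge\det(I-tK_+).
$$
By (9), (14) and a union bound over the net, for large $N$,
$$
\mu(\Omega_2^\varepsilon)\le e^{-aN-s\delta^2d/72+c\varepsilon d}.
$$

Apply Lemma 5 to $\Omega_1$ and $\Omega_2$. Choosing first $\delta$ and then $\varepsilon$ small makes both decay rates strictly larger than $a$. ∎

*Proof of Theorem 1.* Let $\mathcal E_\pm:=\{\det(I\mp U\mathcal F(\pm1))<0\}$. For large $N$, Lemma 2 applies to $\pm\mathcal F(\pm1)$, whose norms exceed one. By (7), almost surely neither $1$ nor $-1$ is an eigenvalue of $M$.

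Since $\det(I\mp\mathcal A)>0$, the event $\mathcal E_\pm$ occurs exactly when $M$ has an odd number of real eigenvalues with $\pm\lambda>1$. If there is no unstable multiplier, neither event occurs. If there is exactly one, it is real and exactly one of the events occurs. Lemma 6 therefore gives
$$
|\mathbf P(\rho(M)\ge1)-\mathbf P(\mathcal E_+)-\mathbf P(\mathcal E_-)|\le e^{-a'N}.
$$
By Lemmas 2 and 3,
$$
\mathbf P(\rho(M)\ge1)=(1+o(1))\,(1-q)^{\iota/2}\frac{e^{-aN}}{\nu\sqrt{\pi N}}. \tag{15}
$$
For $\iota=0$ this is (6). ∎

### 3.2. The unstable mode

No external disturbance enters the loop (2), (5). When it fails, it nevertheless reproduces the covariances of the worst-case disturbance (3).

**Theorem 2.** *Under the assumptions of Theorem 1, condition on $\rho(M)\ge1$ and let $N\to\infty$. With probability tending to one there is exactly one unstable multiplier $\lambda$. Its law converges to the uniform law on $\{-1,1\}$. If its real eigenvector $(x,w_0,\dots,w_{N-1})$ is normalized by $\sum_k|w_k|^2=mN$, then for every fixed integer $\tau$,*
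$$
\frac1N\sum_{k=0}^{N-1}w_{k+\tau}w_k^{\mathrm T}\ \longrightarrow\ \Sigma_\tau:=\langle Se^{-i\omega\tau}\rangle
$$
*in probability, with indices taken modulo $N$.*

*Proof.* Uniqueness and the equal limiting probabilities of the two signs follow from the preceding proof.

For the remaining claims, normalize by $|w|=1$. Let $f(w)$ be plus or minus an entry of $\sum_kw_{k+\tau}w_k^{\mathrm T}-m^{-1}\Sigma_\tau|w|^2$. This quadratic form is block circulant, and its Hermitian symbol $\widehat f$ satisfies $\langle\operatorname{tr}(\widehat fS)\rangle=0$.

For small $s\ge0$ and $z\in[-1,1]$, put
$$
h_z(w):=t(|\mathcal F(z)w|^2-|w|^2)+sf(w).
$$
Viewed as a form in the first column of a $d\times2$ matrix, $h_z$ is admissible. The term linear in $s$ vanishes in the following expansion:
$$
\tfrac12\ln\det(I-h_z)=\tfrac N2\langle\ln\det(S^{-1}-s\widehat f)\rangle+O(1)\ge N(a-cs^2)-c .
$$

For a real unstable multiplier, $W=[w\ \ 0]$ and $Z=\lambda^{-1}I$ satisfy $W=UH_ZW$, and
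$$
h_{1/\lambda}(w)=t(\lambda^2-1)+sf(w).
$$
Apply Lemma 5 to $\Omega=\{[w\ \ 0]:|w|=1,\ \max_zh_z(w)\ge u\}$. If $QR\in\Omega^\varepsilon$, the normalized first column of $QR$, which is a uniform unit vector, satisfies $h_z\ge u-c\varepsilon$ for some $z$ in a fixed $\varepsilon$-net. By (14), for large $N$, the probability that some real unstable mode has $t(\lambda^2-1)+sf(w)\ge u$ is at most
$$
\exp\big(-aN+cs^2N-du/2+c\varepsilon d\big).
$$

Fix $\delta>0$. For the event $\lambda^2\ge1+\delta$, take $s=0$ and $u=t\delta$. For the event $f(w)\ge\delta$, take $u=s\delta$ with $s>0$ small relative to $\delta$. With $\varepsilon$ small, both bounds are exponentially smaller than (6). ∎

### 3.3. Uniformly distributed norm-bounded uncertainty

A standard choice in probabilistic robustness analysis is the normalized Lebesgue measure on the norm ball [7]. For this measure the exponent is given by the anisotropic norm of the system $F_0:=[F\ \ 0_{p\times p}]$ with $m+p$ inputs.

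**Theorem 3.** *Let $F$ be the system (2) with any $p$ and $m$, and let $\|F\|_2/\sqrt{m+p}<\gamma<\|F\|_\infty$. Define $a$ by $|\!|\!|F_0|\!|\!|_a=\gamma$, and let $q$ and $\nu$ correspond to $F_0$ and $a$. As $N\to\infty$, the matrices that destabilize the loop (2), (5) occupy the fraction*
$$
(1+o(1))\,\sqrt{1-q\gamma^2}\ \frac{e^{-aN}}{\nu\sqrt{\pi N}}
$$
*of the volume of $\{\Delta\in\mathbb R^{mN\times pN}:\|\Delta\|\le1\}$.*

*Proof.* A $k\times l$ block of a Haar matrix of order $d\ge k+l$ has density proportional to $\det(I-\Delta^{\mathrm T}\Delta)^{(d-k-l-1)/2}$ on the unit ball [19, Chapter 7]. The uniform law is therefore that of an $mN\times pN$ block of a Haar matrix $U$ of order $(m+p)N+1$.

Add $m$ zero outputs to $F_0$, take $\iota=1$, and close the loop with $U$. The determinant (7) involves only the block of $U$ that connects the outputs of $F$ to its inputs. The two loops thus have the same unstable multipliers. Apply (15) and undo the normalization $\gamma=1$. ∎

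### 3.4. Limiting cases

The endpoints of the interval in Theorem 1 are the thresholds for typical and for guaranteed stability.

**Theorem 4.** *Let $p\le m$ and $\gamma>0$.*

1. *If $\gamma>\|F\|_\infty$, then $P_N(\gamma)=0$ for all $N$.*
2. *If $\gamma=\|F\|_2/\sqrt m<\|F\|_\infty$, then $\liminf_NP_N(\gamma)\ge\frac14$.*
3. *If $\gamma<\|F\|_2/\sqrt m$, then $P_N(\gamma)\to1$.*

*Proof.* Take $\gamma=1$. Statement 1 follows from (7), since $\|\mathcal F(z)\|<1$.

In statement 2, $\operatorname{tr}K_+\to0$, while $\operatorname{tr}K_+^2$ grows linearly and $\|K_+\|$ is bounded. The central limit theorem gives $\mathbf P(g^{\mathrm T}K_+g>0)\to\frac12$. By Lemma 2, $P_N\ge\mathbf P(\mathcal E_+)\to\frac14$.

For statement 3, fix $z\in(0,1)$ with $z^2\|F\|_2^2>m$. Put $T:=z\mathcal F(z)$ and $Y:=I-UT$, and let $\mathcal S$ be the event of stability. We show that, on $\mathcal S$, $\det Y$ would have to be both subexponential and exponentially large.

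On $\mathcal S$, we have $|\operatorname{tr}M^k|\le d+n$, and (7) gives
$$
\ln\det Y=-\sum_{k\ge1}\frac{z^k}{k}\operatorname{tr}M^k+o(1).
$$
For fixed $k$, the difference $\operatorname{tr}M^k-\operatorname{tr}(U\mathcal D)^k$ is bounded, because $M-\operatorname{diag}(0,U\mathcal D)$ has bounded rank and norm. Lemma 4 and Newton's identities show that $\operatorname{tr}(U\mathcal D)^k$ is bounded in probability. Hence
$$
d^{-1}\mathbf 1_{\mathcal S}\ln\det Y\to0\quad\text{in probability}. \tag{16}
$$

The same series gives $\det Y\ge e^{-cd}$ on $\mathcal S$. As $\|Y\|\le c$, the least singular value of $Y$ on $\mathcal S$ is at least $\kappa:=e^{-c_3d}$ for a constant $c_3>0$. Let $v,w$ be independent uniform unit vectors and $r:=|Tw|$. By (10),
$$
\mathbf E(1/\det Y;\ \mathcal S)\le\mathbf E\max(|w-rv|,\kappa)^{-d}. \tag{17}
$$
Given $w$, the expectation on the right is bounded by each of
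$$
\frac{\min(1,r^{2-d})}{|r^2-1|}\qquad\text{and}\qquad\frac{4d}{\max(|r^2-1|,\kappa)}. \tag{18}
$$
The first expression equals $\mathbf E_v|w-rv|^{-d}$, because the Poisson kernel integrates to one. It implies the second bound when $|r-1|\ge\kappa/d$. Otherwise put $r'=1+\kappa/d$ and use $|w-r'v|\le(1+2/d)\max(|w-rv|,\kappa)$.

Let $\xi:=|Tg|^2-|g|^2$ for a standard Gaussian vector $g$. Since $T$ is bounded and $|T|^2/d\to z^2\|F\|_2^2/m>1$, there are $\theta,b>0$ with $\mathbf Ee^{-\theta\xi}\le e^{-3bd}$ for large $N$. In particular, $\mathbf P(r\le1)\le e^{-3bd}$.

Under the law tilted by $e^{-\theta\xi}$, the variable $\xi$ is a weighted sum of independent Gaussian squares, and at least two weights are bounded below by a positive constant. Its density under that law is therefore bounded. The direction of $g$ is independent of $|g|$, and $\mathbf P(|g|^2\le2d)\ge\frac12$. So for a small fixed $s_0\in(0,1)$, large $N$ and all $0<s\le s_0$,
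$$
\mathbf P(|r^2-1|\le s)\le2\,\mathbf P(|\xi|\le2ds)\le c\,d\,s\,e^{2\theta ds-3bd}\le s\,e^{-bd}.
$$

By (18), the region $|r^2-1|\le s_0$ contributes at most $4de^{-bd}(1+\ln(1/\kappa))$ to (17). Its complement contributes at most $s_0^{-1}\big(e^{-3bd}+(1+s_0)^{1-d/2}\big)$. Thus (17) is exponentially small. Markov's inequality gives $\mathbf P(\mathcal S,\ \ln\det Y\le b'd)\to0$ for some $b'>0$. Together with (16), this yields $\mathbf P(\mathcal S)\to0$. ∎

*Proof of Corollary 1.* It suffices to show that $e^{aN}P_N(\gamma)$ tends to $0$ when $|\!|\!|F|\!|\!|_a\le\gamma$, and to $\infty$ otherwise. For $\|F\|_2/\sqrt m<\gamma<\|F\|_\infty$, this follows from Theorem 1 and the strict monotonicity in Lemma 1. The factor $N^{-1/2}$ settles the case of equality.

For $\gamma>\|F\|_\infty$, statement 1 of the corollary holds and $P_N=0$. In the remaining cases, $\gamma\le\|F\|_2/\sqrt m$ and $\gamma<\|F\|_\infty$. Then $|\!|\!|F|\!|\!|_a>\gamma$, and $\liminf_N P_N>0$ by Theorem 4. ∎

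## 4. An example in closed form

Consider the averaging filter $F(z)=(1+z)/2$, for which $\|F\|_2=1/\sqrt2$ and $\|F\|_\infty=1$. For $1/\sqrt2<\gamma<1$, put $r:=2\gamma^2-1$. Direct substitution in (3), with $q=4r/(1+r)^2$, gives
$$
S(\omega)=\frac{1-r^2}{1-2r\cos\omega+r^2},\qquad a=-\tfrac12\ln(1-r^2),\qquad \nu^2=\frac{2r^2}{1-r^2}.
$$
By Theorem 1,
$$
P_N(\gamma)\sim\frac{(1-r^2)^{(N+1)/2}}{r\sqrt{2\pi N}}.
$$
By Theorem 2, the sample covariances of the unstable mode converge to $r^{|\tau|}$, those of a first order autoregression. The table evaluates the leading term at three gains for which the classical small-gain theorem gives no conclusion.

| Feedback gain $1/\gamma$ | $r$ | $a$ | Leading term at $N=100$ |
|---|---|---|---|
| 1.054 | 0.80 | 0.511 | $2.0\cdot10^{-24}$ |
| 1.118 | 0.60 | 0.223 | $1.1\cdot10^{-11}$ |
| 1.250 | 0.28 | 0.041 | $2.3\cdot10^{-3}$ |

## 5. Conclusion

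For a stable LDTI system with no more outputs than inputs, the reciprocal of the $a$-anisotropic norm is the exact gain margin against uniformly distributed lossless block feedback at risk level $e^{-aN}$, as $N\to\infty$. The worst-case spectral density determines both the prefactor of the risk and the covariances of the unstable mode. The convex conditions of the SANBRL, and the controllers designed from them, therefore carry a probabilistic stability guarantee beyond the $\mathcal H_\infty$ margin.

The results are asymptotic in the block length, and the proofs use rotational invariance of the uncertainty in an essential way. Explicit bounds for a given $N$ and analogues for structured uncertainty remain open.
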